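# Optimal High-Dimensional Private Empirical Risk Minimization by Greedy Active Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained differentially private empirical risk minimization (DP-ERM) in high dimension. Private greedy methods calibrate their noise to the largest entry of a per-example gradient, and private gradient methods calibrate it to the whole Euclidean norm. We show that the optimal utility is governed by the quantities in between: the bounds $G_k$ on the Euclidean norm of the $k$ largest entries. For convex objectives that are $\beta$-smooth along coordinates, we give a polynomial-time algorithm whose excess risk over any vector $u$ is essentially $\beta\|u\|_1^2/k+G_k\|u\|_1/(n\epsilon)$, for all $k$ at once. For smooth objectives, it is minimax optimal up to logarithms for every sequence $(G_k)$ and every $\ell_q$ ball of solutions, $1\le q\le2$, without knowing the ball. For $\ell_1$-bounded solutions and $\ell_r$-bounded gradients, the optimal high-dimensional rate is $(n\epsilon)^{-2r/(3r-2)}$. This improves on the known rate $(n\epsilon)^{-2/3}$ for all $2<r<\infty$.

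## 1 Introduction

Differential privacy limits what a trained model reveals about individual records, at a cost that generally grows with the number of parameters. We study this cost for the problem

$$w^*\in\arg\min_{w\in\mathbb R^p}\Big\{f(w)=\frac1n\sum_{i=1}^n\ell(w;d_i)\Big\},\tag{1}$$

where $d_1,\dots,d_n$ are private records and each $\ell(\cdot\,;d)$ is convex and differentiable. In the worst case, the excess risk is polynomial in $p$ (Bassily et al., 2014).

Mangold et al. (2023) proposed to avoid this by private greedy coordinate descent (DP-GCD), which updates one privately selected coordinate at a time. Their bound scales as $(n\epsilon)^{-2/3}$ and depends on the largest coordinate-wise Lipschitz constant. Its privacy analysis charges this constant in full at each step. After $k$ steps, each record has been charged as if its gradient had $k$ entries of maximal size.

This is wasteful when gradients have a few large entries and many small ones, for instance when the features of each record decay like a power law, in an order specific to that record. We therefore ask:

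> *If a greedy method uses $k$ coordinates, can it pay only for the Lipschitz constant of the loss along $k$ coordinates?*

That constant, which we call $G_k$, is what one would pay if the $k$ coordinates were known beforehand. The difficulty is that they are found one after another, while the gradients move. A single record may have its largest entry on the selected coordinate at every step.

We show that the answer is yes. Our contributions are the following.

1. We introduce a variant of report-noisy-max with one-sided noise, whose privacy depends only on the $k$ largest changes in the scores.
2. We use it in a greedy active-set algorithm, DP-GAS, and prove a utility bound that holds for every comparator and every $k$ simultaneously.
3. We prove a matching lower bound. This determines the minimax risk, up to logarithms, for all sequences $(G_k)$ and all $\ell_q$ balls with $1\le q\le2$. For convex objectives, it also answers the question of Mangold et al. (2023) of whether one algorithm can be optimal from the $\ell_1$ regime to the $\ell_2$ regime.

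Section 2 reviews earlier work and Section 3 sets notation. Section 4 presents the algorithm and its guarantees, and Section 5 discusses their limits. Complete proofs are in the appendices.

## 2 Related Work

**DP-ERM in $\ell_1$ geometry.** The closest results are two algorithms of Talwar et al. (2014, 2015) for the unit $\ell_1$ ball. Up to logarithms, private Frank-Wolfe (DP-FW) has excess risk $\beta^{1/3}(G_1/n\epsilon)^{2/3}$, and private mirror descent has excess risk $G_p/n\epsilon$. Asi et al. (2021) obtained the optimal population risk under $\ell_\infty$ gradient bounds. Each of these results uses one end of the sequence $(G_k)$.

**Other structure.** For $1<q<2$ and gradients bounded in the dual norm, the optimal rate under an $\ell_q$ constraint is $\sqrt p/n\epsilon$ (Asi et al., 2021; Bassily et al., 2021; Gopi et al., 2023). Nearly dimension-free rates are known when gradients lie close to fixed low-dimensional subspaces (Song et al., 2021; Li et al., 2022), and when they are sparse (Ghazi et al., 2024). We allow dense gradients, with Euclidean norm polynomial in $p$ and large entries in arbitrary positions.

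**Private selection.** Report-noisy-max is usually run with Laplace or Gumbel noise, calibrated to the $\ell_\infty$ sensitivity (Dwork and Roth, 2014; Durfee and Rogers, 2019). Epasto et al. (2020) study other soft-max rules, including power laws. Our noise has a Rayleigh component. It is classical that a density vanishing linearly at an endpoint has Fisher information that diverges only logarithmically (Woodroofe, 1972), and our privacy proof exploits this.

**Greedy and online methods.** Several of our ingredients come from non-private optimization. Shrinking the iterate before a greedy step is the idea of the relaxed greedy algorithm (Barron et al., 2008). We combine descent steps with an online learner by linear coupling (Allen-Zhu and Orecchia, 2017; Cutkosky, 2019); Lu et al. (2018) use such a coupling with greedy coordinate steps. Our learner is an unnormalized exponentiated gradient method (Kivinen and Warmuth, 1997), analyzed through the duality between reward and regret (McMahan and Orabona, 2014).

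## 3 Preliminaries

**Norms.** Let $\|v\|_{(k)}$ be the Euclidean norm of the $k$ entries of $v$ that are largest in modulus. This is the dual of the $k$-support norm (Argyriou et al., 2012). On $\mathbb R^p$ it ranges from $\|v\|_{(1)}=\|v\|_\infty$ to $\|v\|_{(p)}=\|v\|_2$. We write $\mathcal A=\{\pm e_1,\dots,\pm e_p\}$, $t_+=\max(t,0)$ and $\log_+t=\log\max(t,1)$.

**Lipschitz profile.** The loss has *profile* $G=(G_1,\dots,G_p)$ if

$$\|\nabla\ell(w;d)\|_{(k)}\le G_k\qquad\text{for all }w,\ d\text{ and }k.$$

Equivalently, it is $G_k$-Lipschitz in Euclidean norm along every set of $k$ coordinates. We always require that $G_1>0$, that $G_k$ is nondecreasing, and that $G_k/\sqrt k$ is nonincreasing. The smallest valid constants have both monotonicity properties.

If gradients have $\ell_r$ norm at most $L$ for some $r\in[2,\infty]$, Hölder's inequality gives the profile $G_k=Lk^{1/2-1/r}$. The component-Lipschitz losses of Mangold et al. (2023) satisfy this with $r=\infty$ and $L=L_{\max}$.

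**Smoothness.** The function $f$ is *$\beta$-smooth* if

$$f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+\tfrac\beta2\|v\|_2^2$$

for all $w,v$. It is *$\beta$-smooth along coordinates* if this holds whenever $v$ has one nonzero entry. Coordinate-wise constants $M_j$ reduce to $\beta=1$ by the change of variables $w_j\mapsto\sqrt{M_j}\,w_j$.

**Differential privacy.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(D)\in O)\le e^\epsilon\Pr(\mathcal M(D')\in O)+\delta$ for all events $O$ and all datasets $D,D'$ that differ in one record. Throughout, $\epsilon,\delta\in(0,1]$.

## 4 Private Greedy Active Sets

DP-GAS uses greedy selection to discover useful coordinates. Once a coordinate has been discovered, its value is learned from Gaussian measurements. We describe the algorithm, then establish its privacy, utility and optimality.

### 4.1 The Algorithm

Set

$$N=n^2+2p+1,\qquad\rho=\Big\lceil22+3\log\frac N\delta\Big\rceil,\qquad\lambda_k=\frac{30\rho^2G_k}{n\epsilon},\qquad\omega_0=\frac{G_1}{\beta N^3}.$$

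The algorithm keeps an active set $S_k\subseteq\mathcal A$ for each *level* $k$ in

$$\mathcal K=\{\rho2^j:\ j\ge0,\ \rho2^j<p\}\cup\{p\}.$$

There are at most $\min(\rho,p)$ levels, and those below $p$ sum to at most $2p<N$.

**Definition 4.1 (One-sided noisy max).** Let $\zeta_k(y)=\lambda_k\big(2\sqrt{ky}+\rho\,y^{1/\rho}\big)$ for $y\ge0$. Given scores $x\in\mathbb R^{\mathcal A}$, the mechanism $\mathrm{OSM}_k(x)$ draws independent standard exponential variables $(E_a)_{a\in\mathcal A}$ and returns

$$A=\arg\max_{a\in\mathcal A}\{x_a-\zeta_k(E_a)\},\qquad\tau=x_A-\zeta_k(E_A).$$

The noise is nonnegative, so $\tau\le x_A$ always holds. The square-root term hides large changes in a few scores, and the other term hides small changes in all of them.

---

**Algorithm 1: DP-GAS**

Initialize $w^0=0$, $S_p=\mathcal A$, $S_k=\emptyset$ for levels $k<p$, and $\omega_{k,a}=\omega_0$ for all $k\in\mathcal K$, $a\in\mathcal A$. For $t=1,\dots,N$:

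1. Let $z^t=\sum_{k\in\mathcal K}\sum_{a\in S_k}\omega_{k,a}\,a$ and $y^t=(1-\frac1t)w^{t-1}+\frac1tz^t$.
2. Compute the scores $x^t_a=-\langle\nabla f(y^t),a\rangle$ for $a\in\mathcal A$.
3. For each $k\in\mathcal K$ and $a\in S_k$, draw a fresh $\chi\sim\mathcal N(0,1)$ and set
$$\omega_{k,a}\leftarrow\omega_{k,a}\exp\Big(\frac{x_a^t}{N\lambda_k}+\frac\chi{\sqrt N}-\frac3{2N}\Big).$$
4. Independently draw at most one level, where each level $k<p$ has probability $k/N$.
5. If level $k$ is drawn, let $(A_t,\tau_t)=\mathrm{OSM}_k(x^t)$, set $w^t=y^t+\beta^{-1}(\tau_t)_+A_t$, and add $A_t$ to $S_k$. If no level is drawn, set $\tau_t=0$ and $w^t=y^t$.

Return $w^N$.

---

The algorithm uses $\beta$, $G$ and the privacy budget. It needs no information about the solution.

### 4.2 Privacy Guarantees

**Theorem 4.2.** *If the loss has profile $G$, then Algorithm 1 is $(\epsilon,\delta)$-DP.*

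*Sketch of proof.* (Details in Appendix A.) Suppose that the scores change by $\xi\lambda_k$ in the norm $\|\cdot\|_{(k)}$. Then the output law of $\mathrm{OSM}_k$ moves by $O(\rho\xi^2/k)$ in squared Hellinger distance, and its privacy loss is $O(\rho\xi)$ with high probability. Level $k$ is drawn about $k$ times, so all its selections together cost $O(\rho\xi^2)$. The position of the large changes may differ from one call to the next. The Gaussian measurements of level $k$ involve only $O(k)$ coordinates, and cost $O(\xi^2)$ in total. ∎

### 4.3 Utility Guarantees

**Theorem 4.3.** *Assume that the loss is convex with profile $G$, and that $f$ is $\beta$-smooth along coordinates. For every $u\in\mathbb R^p$ and every $k\in\mathcal K$,*

$$\mathbb Ef(w^N)-f(u)\le\rho\,\frac{\beta\|u\|_1^2}k\mathbf 1_{k<p}+\lambda_k\|u\|_1\Big(2\rho+\log_+\frac{\beta\|u\|_1}{G_1}\Big)+\frac{\lambda_kG_1}{\beta n}.$$

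*Consequently,*

$$\mathbb Ef(w^N)-f(u)\le\widetilde O\bigg(\min_{1\le k\le p}\Big\{\frac{\beta\|u\|_1^2}k\mathbf 1_{k<p}+\frac{G_k}{n\epsilon}\Big(\|u\|_1+\frac{G_1}{\beta n}\Big)\Big\}\bigg),\tag{2}$$

*where $\widetilde O$ hides powers of $\log(2np/\delta)$ and a factor $1+\log_+(\beta\|u\|_1/G_1)$.*

*Sketch of proof.* (Details in Appendix B.) Convexity bounds the error by the regret of $(z^t)$, minus the progress of the greedy steps. Step 3 controls the regret on discovered coordinates. For the others, we use the inequality

$$x_a\le\mathbb E\tau+(\rho+1)\lambda_k+k\lambda_k\Pr(A=a).$$

Greedy progress pays for the first term, and the second is small. Each $a$ enters $S_k$ at most once, so the third term averages to at most $\lambda_k$ over the run. ∎

**Discussion of the utility bound.** With $G_k=\sqrt kG_1$, bound (2) recovers the rate of DP-FW. With $k=p$, it recovers the rate of private mirror descent. Since $\|u\|_1\le\sqrt p\|u\|_2$, it then also recovers the rate $\sqrt p\,G_p\|u\|_2/n\epsilon$ of DP-SGD. For intermediate profiles, it can be polynomially better than all three.

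**Remark 4.4.** Bound (2) involves the norm of the comparator. The bound for DP-GCD instead involves the $\ell_1$ radius of the initial sublevel set around $w^*$, which can be much larger. Indeed, for $\beta$-smooth $f$ this set contains $w^*+c(1,\dots,1)$ with $c^2=2(f(w^0)-f(w^*))/(\beta p)$. Its radius is therefore at least $\sqrt{2p(f(w^0)-f(w^*))/\beta}$.

### 4.4 Optimality Between the $\ell_1$ and $\ell_2$ Regimes

Fix a profile $G$, an exponent $q\in[1,2]$, and $\beta,R>0$ with $G_1\le\beta Rn\epsilon$. Define the effective dimension and the associated rate by

$$k_*=\max\{k\le p:\ G_kk^{1/q}\le\beta Rn\epsilon\},\qquad\mathcal E=\frac{R\,G_{k_*}k_*^{1-1/q}}{n\epsilon}.$$

**Theorem 4.5** (Proof in Appendix C).

1. *Assume that the loss is convex with profile $G$, that $f$ is $\beta$-smooth, and that $f$ has a minimizer with $\|w^*\|_q\le R$. Then Algorithm 1 satisfies $\mathbb Ef(w^N)-f(w^*)=\widetilde O(\mathcal E)$. For $q=1$, smoothness along coordinates suffices.*
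2. *Assume that $\delta\le1/(100n)$ and $k_*\le(n\epsilon)^2$. There is a convex, $\beta$-smooth loss with profile $G$ on which every $(\epsilon,\delta)$-DP algorithm has expected excess risk at least $c\,\mathcal E$, for some dataset having a minimizer with $\|w^*\|_q\le R$. Here $c>0$ is an absolute constant.*

The condition $k_*\le(n\epsilon)^2$ holds, for example, whenever $\beta R\le G_1$. The hard loss depends on only $k_*$ fixed, public coordinates. In the minimax sense, having to find the relevant coordinates therefore costs only logarithmic factors.

**Corollary 4.6.** *Let $q\in[1,2]$, $r\in[2,\infty]$, $n\epsilon\ge1$ and $\delta\le1/(100n)$. Consider convex, $1$-smooth problems with $\|\nabla\ell\|_r\le1$ and $\|w^*\|_q\le1$. Their minimax excess risk is*

$$\widetilde\Theta\Big(\min\Big\{\frac{p^{3/2-1/q-1/r}}{n\epsilon},\ (n\epsilon)^{-\gamma(q,r)}\Big\}\Big),\qquad\gamma(q,r)=\frac{2/q-1}{1/2+1/q-1/r}.$$

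| $\gamma(q,r)$ | $r=2$ | $r=3$ | $r=4$ | $r=\infty$ |
|---|---|---|---|---|
| $q=1$ | $1$ | $6/7$ | $4/5$ | $2/3$ |
| $q=4/3$ | $2/3$ | $6/11$ | $1/2$ | $2/5$ |

The columns $r=2$ and $r=\infty$ can also be attained by running the algorithms of Talwar et al. on an $\ell_1$ ball of suitable radius. For $2<r<\infty$, we know of no earlier bound that improves on the last column without a power of $p$. For instance, when $q=1$ and $r=4$, earlier results give $\min\{p^{1/4}/n\epsilon,\ (n\epsilon)^{-2/3}\}$, whereas the optimal rate is $\min\{p^{1/4}/n\epsilon,\ (n\epsilon)^{-4/5}\}$.

### 4.5 Computational Cost

DP-GAS computes $N=O(n^2+p)$ full gradients, and performs $O(p\rho)$ other operations per iteration. This is polynomial, but far more than DP-GCD. Most iterations make no greedy step and serve only to reduce the regret of the weights.

## 5 Conclusion and Discussion

The cost of privacy in smooth, unconstrained ERM is set by the Lipschitz constant of the loss along $k_*$ coordinates, where $k_*$ is the effective dimension. One greedy algorithm attains this cost for every profile and adapts to every $\ell_q$ ball with $1\le q\le2$.

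We have not optimized the logarithmic factors or the running time, and we make no claim about practical performance. The output competes with every point of an $\ell_q$ ball but may lie outside that ball. Our results do not cover constrained outputs, population risk, or faster rates under strong convexity.

## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang (2016). Deep learning with differential privacy. *CCS*.
- Z. Allen-Zhu, L. Orecchia (2017). Linear coupling: an ultimate unification of gradient and mirror descent. *ITCS*.
- A. Argyriou, R. Foygel, N. Srebro (2012). Sparse prediction with the $k$-support norm. *NeurIPS*.
- H. Asi, V. Feldman, T. Koren, K. Talwar (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. arXiv:2103.01516.
- A. Barron, A. Cohen, W. Dahmen, R. DeVore (2008). Approximation and learning by greedy algorithms. *Annals of Statistics*.
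- R. Bassily, C. Guzmán, A. Nandi (2021). Non-Euclidean differentially private stochastic convex optimization. arXiv:2103.01278.
- R. Bassily, A. Smith, A. Thakurta (2014). Differentially private empirical risk minimization: efficient algorithms and tight error bounds. arXiv:1405.7085.
- M. Bun, T. Steinke, J. Ullman (2017). Make up your mind: the price of online queries in differential privacy. *SODA*.
- A. Cutkosky (2019). Anytime online-to-batch, optimism and acceleration. *ICML*.
- D. Durfee, R. Rogers (2019). Practical differentially private top-$k$ selection with pay-what-you-get composition. arXiv:1905.04273.
- C. Dwork, A. Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis (2020). Optimal approximation-smoothness tradeoffs for soft-max functions. arXiv:2010.11450.
- B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi (2024). Differentially private optimization with sparse gradients. arXiv:2404.10881.
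- S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian (2023). Private convex optimization in general norms. *SODA*; arXiv:2207.08347.
- J. Kivinen, M. Warmuth (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*.
- X. Li, D. Liu, T. Hashimoto, H. Inan, J. Kulkarni, Y. T. Lee, A. Thakurta (2022). When does differentially private learning not suffer in high dimensions? arXiv:2207.00160.
- H. Lu, R. Freund, V. Mirrokni (2018). Accelerating greedy coordinate descent methods. *ICML*.
- P. Mangold, A. Bellet, J. Salmon, M. Tommasi (2023). High-dimensional private empirical risk minimization by greedy coordinate descent. *AISTATS*; arXiv:2207.01560.
- H. B. McMahan, F. Orabona (2014). Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*.
- S. Song, T. Steinke, O. Thakkar, A. Thakurta (2021). Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*; arXiv:2006.06783.
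- K. Talwar, A. Thakurta, L. Zhang (2014). Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417.
- K. Talwar, A. Thakurta, L. Zhang (2015). Nearly optimal private LASSO. *NeurIPS*.
- M. Woodroofe (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics*.

## A Proof of Privacy

### A.1 Law of the One-Sided Noisy Max

Fix a level $k$, and write $\lambda=\lambda_k$ and $\zeta=\zeta_k$. We will use that $\rho\ge22$ and $k^{2/\rho}\le(2p)^{2/\rho}\le e$.

The function $\zeta$ is increasing and concave. Let $H$ be its inverse, extended by zero on $(-\infty,0]$. Define the increasing function

$$\psi(y)=y\zeta'(y)=\lambda\big(\sqrt{ky}+y^{1/\rho}\big).$$

Then $H$ is convex and $C^1$, with $H'=H/\psi(H)$ on $(0,\infty)$. Taking logarithmic derivatives and using $\zeta\le\rho\psi$ gives, for $z>0$,

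$$0\le\frac{H''(z)}{H'(z)}\le\frac{H'(z)}{H(z)}=\frac1{\psi(H(z))}\le\frac\rho z.\tag{3}$$

Since $\psi(y)\ge\lambda y^{1/\rho}$, the function $H^{1/\rho}$ is $1/(\rho\lambda)$-Lipschitz.

Set $\Gamma_x(t)=\sum_aH(x_a-t)$. Because $\Pr(\zeta(E_a)>z)=e^{-H(z)}$, we have $\Pr(\tau\le t)=e^{-\Gamma_x(t)}$, and $(A,\tau)$ has density

$$P_x(a,t)=H'(x_a-t)\,e^{-\Gamma_x(t)}.\tag{4}$$

The distribution function of $\tau$ is continuous, so $\Gamma:=\Gamma_x(\tau)$ is standard exponential. For measurable $\varphi\ge0$, substituting $e^{-\Gamma_x(t)}=\Pr(\tau\le t)$ in (4) and applying Fubini's theorem gives

$$\mathbb E\big[\mathbf 1_{A=a}\,\varphi(x_a-\tau)\big]=\mathbb E\int_0^{(x_a-\tau)_+}\varphi(z)H'(z)\,dz.\tag{5}$$

### A.2 Stability of One Selection

For two densities, write $h^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$.

**Lemma A.1.** *If $\|v\|_{(k)}\le\xi\lambda$, then $h^2(P_x,P_{x+v})\le3\rho\xi^2/k$.*

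*Proof.* The function $\sqrt{H'}$ is continuous, monotone, and $C^1$ away from zero. Hence $s\mapsto\sqrt{P_{x+sv}(a,t)}$ is absolutely continuous on $[0,1]$. By Cauchy–Schwarz and Fubini,

$$h^2(P_x,P_{x+v})\le\frac14\int_0^1I(x+sv)\,ds,$$

where

$$I(x)=\mathbb E_{P_x}\Big[\Big(v_A\frac{H''}{H'}(x_A-\tau)-\sum_av_aH'(x_a-\tau)\Big)^2\Big].$$

It suffices to show that $I(x)\le10\rho\xi^2/k$ for every $x$. Put

$$H_a=H(x_a-\tau),\qquad\Phi(y)=\int_0^y\frac{ds}{\psi(s)^2},\qquad\Psi=\sum_av_a^2\,\Phi(H_a),$$

and note that $\sum_aH_a=\Gamma$. By (3) and (5), the first term inside $I(x)$ has second moment at most $\mathbb E\Psi$. Since $\psi$ is increasing, $(H')^2=H^2/\psi(H)^2\le H\Phi(H)$. By Cauchy–Schwarz, the square of the second term is then at most $\Gamma\Psi$. Thus

$$I(x)\le2\,\mathbb E[(1+\Gamma)\Psi].\tag{6}$$

We bound $\Phi$ in two ways. From $\psi(s)\ge\lambda s^{1/\rho}$,

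$$\Phi(y)\le2\lambda^{-2}y^{1-2/\rho}.\tag{7}$$

Using (7) on $[0,1/k]$, and $\psi(s)^2\ge\lambda^2ks$ beyond $1/k$,

$$\Phi(y)\le\frac{2e+\log_+(ky)}{k\lambda^2}\le\frac{2e+\rho/2+y}{k\lambda^2}.\tag{8}$$

Apply (8) to the $k$ largest entries of $v$, whose squares sum to at most $\xi^2\lambda^2$. Apply (7) to the other entries, each of which satisfies $v_a^2\le\xi^2\lambda^2/k$. Hölder's inequality gives $\sum_aH_a^{1-2/\rho}\le(2p)^{2/\rho}\Gamma^{1-2/\rho}\le e(1+\Gamma)$. Therefore

$$\Psi\le\frac{\xi^2}k\Big(2e+\frac\rho2+\Gamma+2e(1+\Gamma)\Big)\le\frac{\rho\xi^2}k(1+\Gamma).$$

Insert this in (6) and use $\mathbb E(1+\Gamma)^2=5$. ∎

**Lemma A.2.** *If $\|v\|_\infty\le\xi\lambda$ with $\xi\le1/2$, then under $P_x$,*

$$\Pr\Big(\log\frac{P_x(A,\tau)}{P_{x+v}(A,\tau)}>5\rho\xi\Big)\le(2p+1)e^{-\rho}.$$

*Proof.* Outside an event of probability at most $(2p+1)e^{-\rho}$, we have $\Gamma\le\rho$ and $E_a\ge e^{-\rho}$ for all $a$. Then $z=x_A-\tau=\zeta(E_A)$ satisfies $z\ge\rho\lambda/e\ge2\xi\lambda$. By (3),

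$$\log\frac{H'(z)}{H'(z+v_A)}\le\rho\log\frac z{z-\xi\lambda}\le\frac{2\rho\xi\lambda}z\le2e\xi.$$

The Lipschitz property of $H^{1/\rho}$ and the triangle inequality in $\ell_\rho$ give

$$\Gamma_{x+v}(\tau)^{1/\rho}\le\Gamma^{1/\rho}+(2p)^{1/\rho}\xi/\rho\le\Gamma^{1/\rho}+2\xi/\rho.$$

The map $y\mapsto(y+2\xi/\rho)^\rho-y^\rho$ is nondecreasing on $[0,\infty)$, so

$$\Gamma_{x+v}(\tau)-\Gamma\le(\rho^{1/\rho}+2\xi/\rho)^\rho-\rho\le\rho(e^{2\xi}-1)\le4\rho\xi.$$

By (4), the log-ratio is at most $2e\xi+4\rho\xi\le5\rho\xi$. ∎

### A.3 Composition

We use a truncated form of the moment method of Abadi et al. (2016).

**Lemma A.3.** *Let $P,Q$ be densities, $\mathcal L=\log(P/Q)$ and $\theta\ge1$. Then*

$$\mathbb E_P\big[e^{\theta\mathcal L}\mathbf 1_{\mathcal L\le1/(2\theta)}\big]\le\exp\big(10\theta^2h^2(P,Q)\big).$$

*Proof.* For $y\ge e^{-1/(4\theta)}$, the second derivative of $y^{-2\theta}$ is at most $2\theta(2\theta+1)e\le6e\theta^2$. Taylor's formula gives

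$$y^{-2\theta}\le1+2\theta(1-y)+3e\theta^2(1-y)^2.$$

For smaller $y\ge0$, the right side is positive. Take $y=\sqrt{Q/P}$, so that $\mathbb E_P(1-y)=h^2/2$ and $\mathbb E_P(1-y)^2\le h^2$. The expectation in the statement is then at most $1+(\theta+3e\theta^2)h^2\le1+10\theta^2h^2$. ∎

**Proof of Theorem 4.2.** The levels drawn in Step 4 are independent of the data. Call their sequence *good* if each level $k<p$ is drawn at most $2k$ times. By Chernoff's bound, this fails with probability at most $\sum_{k\in\mathcal K,\,k<p}e^{-k/3}\le Ne^{-\rho/3}$. Fix a good sequence. Then $|S_k|\le2k$ at all times for all levels, including $k=p$.

Consider the transcript made of the values $x_a^t/(N\lambda_k)+\chi/\sqrt N$ from Step 3 and the pairs $(A_t,\tau_t)$ from Step 5. It determines all iterates. Fix two neighboring datasets and a common past transcript. The two score vectors then differ by a vector $v$ satisfying, for every level $k$,

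$$\|v\|_{(2k)}\le\frac{2\sqrt2\,G_k}n\le\xi\lambda_k,\qquad\text{where }\xi=\frac\epsilon{10\rho^2}.$$

Let $\theta=\rho/\epsilon$, so that $5\rho\xi=1/(2\theta)$. The total privacy loss is the sum of the conditional losses $\mathcal L$ of the individual releases.

- A Gaussian release at one level and one iteration has its mean shifted by at most $\xi/\sqrt N$ standard deviations in Euclidean norm. Hence $\mathbb Ee^{\theta\mathcal L}\le\exp(\theta(\theta+1)\xi^2/(2N))\le\exp(\theta^2\xi^2/N)$.
- By Lemmas A.1 and A.3, a call to $\mathrm{OSM}_k$ satisfies $\mathbb E[e^{\theta\mathcal L}\mathbf 1_{\mathcal L\le1/(2\theta)}]\le\exp(30\rho\theta^2\xi^2/k)$.

These bounds hold conditionally on any past. Their exponents sum to at most

$$|\mathcal K|(1+60\rho)\theta^2\xi^2\le61\rho^2\theta^2\xi^2\le1.$$

By Lemma A.2, the probability that some selection has $\mathcal L>1/(2\theta)$ is at most $N^2e^{-\rho}$. By Markov's inequality, the total loss thus exceeds $\epsilon$ with probability at most $N^2e^{-\rho}+e^{1-\theta\epsilon}$.

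Averaging over the sequence of levels, the algorithm is $(\epsilon,\delta')$-DP with

$$\delta'=Ne^{-\rho/3}+N^2e^{-\rho}+e^{1-\rho}\le\delta.\qquad∎$$

## B Proof of Utility

Write $S_k^t$ and $\omega^t_{k,a}$ for the values at the start of iteration $t$, and $\mathcal F_t$ for the history up to that point. The scores $x^t$ are $\mathcal F_t$-measurable and satisfy $|x_a^t|\le G_1$. All expectations below are finite, since the scores are bounded and $f$ is Lipschitz.

### B.1 Undiscovered Coordinates

**Lemma B.1.** *If $(A,\tau)=\mathrm{OSM}_k(x)$, then for every $a\in\mathcal A$,*

$$x_a\le\mathbb E\tau+(\rho+1)\lambda_k+k\lambda_k\Pr(A=a).$$

*Proof.* Let $\pi=\Pr(A=a)$. Identity (5) with $\varphi=1$ gives $\pi=\mathbb EH(x_a-\tau)$. Since $x_a-\tau\le\zeta_k(H(x_a-\tau))$ and $\zeta_k$ is concave,

$$x_a-\mathbb E\tau\le\zeta_k(\pi)\le\lambda_k(2\sqrt{k\pi}+\rho)\le\lambda_k(1+k\pi+\rho).\qquad∎$$

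### B.2 Discovered Coordinates

**Lemma B.2.** *For every $k\in\mathcal K$, $a\in\mathcal A$ and $c\ge0$,*

$$\frac1N\,\mathbb E\sum_{t=1}^N\mathbf 1_{a\in S_k^t}\,(c-\omega_{k,a}^t)\,x_a^t\le\lambda_k\Big(c\log_+\frac c{\omega_0}+\frac c2+\omega_0\Big).$$

*Proof.* Write $\omega^t=\omega^t_{k,a}$ and $s_t=\mathbf 1_{a\in S_k^t}\,x_a^t/(N\lambda_k)$. As $G_1\le n\lambda_k\le\sqrt N\lambda_k$, we have $|s_t|\le N^{-1/2}\le1/2$. If $a\in S_k^t$, then

$$\mathbb E[\omega^{t+1}\mid\mathcal F_t]=\omega^te^{s_t-1/N}\le\omega^te^{s_t-s_t^2}\le\omega^t(1+s_t).$$

Otherwise the weight is unchanged and $s_t=0$. Summing over $t$ gives

$$\mathbb E\sum_t\omega^ts_t\ge\mathbb E\omega^{N+1}-\omega_0.$$

Taking logarithms in Step 3 gives

$$\mathbb E\sum_ts_t\le\mathbb E\log\frac{\omega^{N+1}}{\omega_0}+\frac32.$$

Combine the two displays, and use $c\log(W/\omega_0)-W\le c\log_+(c/\omega_0)-c$, which holds for all $W>0$. ∎

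### B.3 Proof of Theorem 4.3

Fix $u$ and a level $k$, and let $B=\|u\|_1$. Write $u=\sum_{a\in\mathcal A}u_aa$ with $u_a\ge0$ and $\sum_au_a=B$.

Whenever a selection is made, $\tau_t\le x^t_{A_t}$. Smoothness along coordinates therefore gives, at every iteration,

$$f(w^t)\le f(y^t)-\frac{(\tau_t)_+^2}{2\beta}.$$

By convexity and the identity $ty^t-(t-1)w^{t-1}=z^t$,

$$(t-1)\big(f(y^t)-f(w^{t-1})\big)+f(y^t)-f(u)\le\langle\nabla f(y^t),z^t-u\rangle.$$

Combining these inequalities and summing over $t$ yields $N(f(w^N)-f(u))\le U+V$, where

$$U=\sum_{t=1}^N\Big(\sum_{a\notin S_k^t}u_ax_a^t-\frac{t(\tau_t)_+^2}{2\beta}\Big),$$

$$V=\sum_{t=1}^N\Big(\sum_{a\in S_k^t}u_ax_a^t-\sum_{k'\in\mathcal K}\sum_{a\in S_{k'}^t}\omega_{k',a}^tx_a^t\Big).$$

**Bound on $U$.** If $k=p$, then $U\le0$. Suppose that $k<p$. Let $\bar\tau_t=\mathbb E\tau_+$ and $\pi_a^t=\Pr(A=a)$, both computed for $\mathrm{OSM}_k$ with its input fixed to $x^t$. Level $k$ is drawn with probability $k/N$, so Jensen's inequality gives

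$$\mathbb E[(\tau_t)_+^2\mid\mathcal F_t]\ge\frac kN\bar\tau_t^2.$$

Each $a$ enters $S_k$ at most once, so

$$\mathbb E\sum_t\mathbf 1_{a\notin S_k^t}\,\frac kN\,\pi_a^t\le1.$$

Applying Lemma B.1 to each $a\notin S_k^t$ now gives

$$\mathbb EU\le\mathbb E\sum_t\Big(B\bar\tau_t-\frac{tk}{2\beta N}\bar\tau_t^2\Big)+N(\rho+2)\lambda_kB.$$

The $t$-th summand is at most $\beta NB^2/(2tk)$. Since $\sum_t1/t\le1+\log N\le2\rho$,

$$\frac{\mathbb EU}N\le\rho\frac{\beta B^2}k+(\rho+2)\lambda_kB.$$

**Bound on $V$.** Apply Lemma B.2 with $c=u_a$ at level $k$, and with $c=0$ at the other levels:

$$\frac{\mathbb EV}N\le\lambda_kB\Big(\log_+\frac B{\omega_0}+\frac12\Big)+2p\,\omega_0\sum_{k'\in\mathcal K}\lambda_{k'}.$$

We have $\log_+(B/\omega_0)\le\rho-22+\log_+(\beta B/G_1)$. Also $\lambda_{k'}\le\sqrt p\,\lambda_k$ and $|\mathcal K|\le p$. The last term is thus at most

$$\frac{2p^{5/2}\lambda_kG_1}{\beta N^3}\le\frac{\lambda_kG_1}{\beta n}.$$

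Adding the bounds on $U$ and $V$ proves the first claim.

For any $k\le p$, the smallest level $k'\ge k$ satisfies $k'\le\rho k$, and hence $G_{k'}\le\sqrt\rho\,G_k$. Applying the first claim at $k'$ proves (2). ∎

## C Proof of Optimality

### C.1 Upper Bound

We prove the first part of Theorem 4.5. Write $k=k_*$. Let $u$ keep the $k$ largest entries of $w^*$ in modulus, and set the others to zero. Then $\|u\|_1\le Rk^{1-1/q}$.

Each discarded entry has modulus at most $Rk^{-1/q}$, so $\|u-w^*\|_2^2\le R^2k^{1-2/q}\mathbf 1_{k<p}$. Since $\nabla f(w^*)=0$, smoothness gives

$$f(u)-f(w^*)\le\tfrac12\beta R^2k^{1-2/q}\mathbf 1_{k<p}.$$

For $q=1$, take $u=w^*$ instead. The bounds on $\|u\|_1$ and $f(u)-f(w^*)$ then hold without Euclidean smoothness.

By assumption, $G_1/(\beta n)\le R$. Bound (2) therefore yields

$$\mathbb Ef(w^N)-f(w^*)=\widetilde O\big(\beta R^2k^{1-2/q}\mathbf 1_{k<p}+\mathcal E\big).$$

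If $k<p$, maximality of $k$ gives $\beta Rn\epsilon<G_{k+1}(k+1)^{1/q}\le2^{3/2}G_kk^{1/q}$. Hence $\beta R^2k^{1-2/q}\le2^{3/2}\mathcal E$. ∎

### C.2 Mean Estimation Lemma

The next lemma is the standard fingerprinting bound, and its proof follows Bun et al. (2017). We include it to cover all values of $k$.

**Lemma C.1.** *Let $1\le k\le(n\epsilon)^2$ and $\delta\le1/(100n)$. There is an integer $M$ with $\sqrt k/(1280\epsilon)\le M\le\sqrt k/\epsilon$ such that every $(\epsilon,\delta)$-DP map $\mathcal B:(\{\pm1\}^k)^M\to\mathbb R^k$ satisfies*

$$\mathbb E\|\mathcal B(X)-\bar X\|_2^2\ge k/24$$

*for some $X$, where $\bar X$ is the mean of the rows.*

*Proof.* Let $J=\lfloor1/\epsilon\rfloor$. Set $m=1$ if $\sqrt k<640$, and $m=\lfloor\sqrt k/40\rfloor\ge16$ otherwise. Take $M=Jm$, which lies in the stated range and is at most $n$.

We may clip $\mathcal B$ to $[-1,1]^k$. Restrict it to datasets made of $m$ rows, each repeated $J$ times. By group privacy, it is $(1,\delta')$-DP as a function of these $m$ rows, with $\delta'=eJ\delta$. Note that $m\delta'\le0.03$.

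*Case $m=1$.* Take the row to be $\pm(1,\dots,1)$. For each coordinate $j$, privacy gives

$$\Pr(\mathcal B_j\le0\mid+)+\Pr(\mathcal B_j>0\mid-)\ge\frac{1-\delta'}e\ge\frac13.$$

The squared error, averaged over the two inputs, is thus at least $k/6$.

*Case $m\ge16$.* Suppose that the squared error is below $k/24$ on every input. Draw $\nu$ uniformly from $[-1,1]^k$. Given $\nu$, draw independent signs $X_{ij}$ with mean $\nu_j$. Let $Y_i=\langle\mathcal B(X),X_i-\nu\rangle$ and $g_j(\nu)=\mathbb E[\mathcal B_j\mid\nu]$.

Differentiating the likelihood gives

$$\mathbb E\Big[\mathcal B_j\sum_i(X_{ij}-\nu_j)\,\Big|\,\nu\Big]=(1-\nu_j^2)\,\partial_jg_j(\nu).$$

Integrating by parts, and using $\mathbb E\|\bar X-\nu\|_2^2=2k/(3m)$,

$$\sum_i\mathbb EY_i=2\,\mathbb E\langle\nu,\mathcal B\rangle\ge\mathbb E\|\nu\|_2^2-\mathbb E\|\mathcal B-\nu\|_2^2\ge\frac k3-\frac k{12}-\frac{4k}{3m}\ge\frac k6.$$

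Let $Y_i'=\langle\mathcal B(X'),X_i-\nu\rangle$, where $X'$ has row $i$ resampled. Given $\nu$ and $\mathcal B(X')$, this variable is centered with variance at most $k$. Since $Y_i\le2k$, integrating the privacy inequality over tail events gives

$$\mathbb EY_i\le e\,\mathbb E(Y_i')_++2k\delta'\le e\sqrt k+2k\delta'.$$

Summing over $i$ gives $k/6\le(e/40+0.06)k$, a contradiction. ∎

### C.3 Lower Bound

We prove the second part of Theorem 4.5 by reduction from mean estimation, as in Bassily et al. (2014). Let $k=k_*$, take $M$ from Lemma C.1, and set

$$b=\frac{G_k}{2\sqrt k},\qquad s=\frac{bM}n,\qquad\mu=\frac{sk^{1/q}}R.$$

Then $G_k/(2560n\epsilon)\le s\le G_k/(2n\epsilon)$. The definition of $k_*$ implies $\mu\le\beta$.

Let $\phi$ be the Huber function whose derivative is $\mu t$ clipped to $[-b,b]$. For records $d\in[-b,b]^k$, define

$$\ell(w;d)=\sum_{j=1}^k\big(\phi(w_j)-d_jw_j\big).$$

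This loss is convex and $\mu$-smooth. Its gradient has at most $k$ nonzero entries, each of modulus at most $G_k/\sqrt k$. The two monotonicity properties of a profile give, for every $j$,

$$\|\nabla\ell(w;d)\|_{(j)}\le G_k\sqrt{\min(j,k)/k}\le G_j.$$

Given $X\in(\{\pm1\}^k)^M$, form the dataset with records $bX_1,\dots,bX_M$ followed by $n-M$ zeros. Its mean is $s\bar X$. The vector $w^*=s\bar X/\mu$, padded with zeros, minimizes $f$ and satisfies $\|w^*\|_q\le R$. Since $f$ is $\mu$-smooth, every $w$ satisfies

$$f(w)-f(w^*)\ge\frac{\|\nabla f(w)\|_2^2}{2\mu}=\frac{s^2}{2\mu}\sum_{j=1}^k\Big(\frac{\phi'(w_j)}s-\bar X_j\Big)^2.$$

If $w$ is the output of an $(\epsilon,\delta)$-DP algorithm, then $(\phi'(w_j)/s)_{j\le k}$ is an $(\epsilon,\delta)$-DP function of $X$. By Lemma C.1, for some $X$,

$$\mathbb Ef(w)-f(w^*)\ge\frac{s^2k}{48\mu}=\frac{sRk^{1-1/q}}{48}\ge\frac{\mathcal E}{48\cdot2560}.\qquad∎$$

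### C.4 Proof of Corollary 4.6

Apply Theorem 4.5 with $\beta=R=1$ and $G_k=k^{1/2-1/r}$. Then

$$k_*=\min\Big\{p,\ \big\lfloor(n\epsilon)^{1/(1/2+1/q-1/r)}\big\rfloor\Big\}\le(n\epsilon)^2,\qquad\mathcal E=\frac{k_*^{3/2-1/q-1/r}}{n\epsilon}.$$

This is the stated rate up to an absolute constant. The gradients of the loss in Section C.3 have $\ell_r$ norm at most $k_*^{1/r}G_{k_*}/\sqrt{k_*}=1$, so the lower bound holds within the required class. ∎
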